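\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Head}{\mathrm{Head}}
\newcommand{\Tail}{\mathrm{Tail}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Latency of Randomized Routing with Short Messages\\ in Unknown Radio Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study adversarial routing in the radio network model of Chlebus, Cholvi, Garncarek, Jurdzi\'nski and Kowalski, in which the $n$ nodes initially do not know their neighbors.
Their latency bound contains a term nearly linear in~$n$.
We show that such a term is necessary when messages are short, even for randomized algorithms and for packets that make one hop.
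With $B$-bit messages, injection rate~$\rho$ and burstiness at least $20\log n$, the worst-case latency is $\Omega\bigl(n\,2^{-\cO(1/\rho)}/(B\log n)\bigr)$.
We give a randomized algorithm with the same exponential dependence on~$1/\rho$.
It needs to know the adversary's parameters, and it needs the product of $\rho$ and the maximum route length to be at most a small constant.
\end{abstract}

\section{Introduction}

Chlebus et al.~\cite{CCGJK} proposed an adversarial model of traffic for multi-hop radio networks.
An adversary of type $(\rho,b,L)$ injects packets with routes of at most $L$ links.
Among the packets injected in any $t$ consecutive rounds, at most $\rho t+b$ may be vulnerable to the transmissions of any one node.
Their algorithm \textsc{Old-Go-First} describes all the waiting packets to all the $n$ nodes before it moves them.
When $\rho L$ is a small constant, the resulting latency bound is $\cO(n\log^4 n+bL)$.

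The first term looks avoidable.
The constraint on traffic is local, and a central scheduler achieves latency $\cO(bL)$ when $\rho L\le 1/4$.
When packets make one hop and the rate is a small constant, one may expect random transmissions and some local coordination to give polylogarithmic latency.
We show that this is impossible with short messages, and we determine how far the rate has to drop for it to become possible.

\paragraph{Related work.}
The negative result of~\cite{CCGJK} is instability for $\rho L>1$, and it says nothing about latency at lower rates.
Cholvi et al.~\cite{CGJK} later studied the stability of packet-oblivious routing against an adversary constrained on each link separately.

Kesselheim and V\"ocking~\cite{KV} showed that random transmissions serve a static set of links in time proportional to a measure of average interference times $\log n$.
Kesselheim~\cite{Kes} converted static algorithms into dynamic ones.
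His conversion gives polylogarithmic latency per hop, and a logarithmic overhead of the static algorithm becomes a logarithmic loss in the injection rate.
Halld\'orsson and Mitra~\cite{HM} gave instances in the SINR model that can be scheduled in two rounds but require $\Omega(\log n)$ rounds from algorithms whose only feedback is acknowledgments.
That bound is a cost of breaking symmetry and does not grow with the load.

Alon et al.~\cite{ABLP} used random bipartite networks with many scales of density to prove an $\Omega(\log^2 n)$ bound for broadcasting.
Ghaffari et al.~\cite{GHLN} proved an $\Omega(\Delta\log n)$ bound for local broadcasting to receivers of degree at most~$\Delta$.
We borrow the idea that one round can serve only a few scales.
In those two results no short schedule exists.
In our setting one always exists, so we have to show that the nodes cannot find it, whatever control messages they exchange.

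\paragraph{Our results.}
We assume, as in~\cite{CCGJK}, that nodes initially do not know their neighbors and that packets follow their prescribed routes.
Logarithms are binary, and $\log^+x=\max\{0,\log x\}$.
For $0<\rho\le 1$ and $L<n$, define
\[
F_\gamma(M)\;=\;bL\;+\;b\log^+\frac{M}{b}\;+\;M\,2^{-\gamma/\rho}\ .
\]
We prove the following, where $C$ and $c$ are positive absolute constants.
\begin{itemize}
\item
If $b\ge 20\log n$, then every randomized algorithm with $B$-bit messages has latency $\Omega\bigl(F_C(n/(B\log n))\bigr)$, even with collision detection and shared random bits (Theorem~\ref{thm:lower}).
\item
If $b\ge\log^2 n$ and $\rho L\le c$, then a randomized algorithm that knows $(\rho,b,L)$ delivers each packet in $\cO\bigl(F_c(n\log^2 n)\bigr)$ rounds with high probability.
It uses $\cO(\log(nb))$ control bits per message (Theorem~\ref{thm:upper}).
\end{itemize}

For every constant rate and $B=\cO(\log n)$, the lower bound is $\Omega(n/\log^2 n+bL)$.
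So with such messages the bound $\cO(n\log^4n+bL)$ can be improved by at most a polylogarithmic factor.

The two bounds also locate a transition.
Suppose that both apply and that $b$, $L$ and $B$ are polylogarithmic in~$n$.
Then polylogarithmic latency is attainable for $\rho\le c/\log n$, while latency $n^{1-o(1)}$ is unavoidable as soon as $\rho\log n\to\infty$.

Latency here is the worst case over a whole execution, as in~\cite{CCGJK}.
Our hard traffic arrives during the first $n$ rounds, and we make no claim about nodes that have already learned the network.

\section{Routing under Bounded Loads}
\label{sec:model}

A network is a connected undirected graph whose nodes are named $1,\dots,n$.
We write $N(w)$ for the set of neighbors of~$w$, and $N[w]=N(w)\cup\{w\}$.
Time is divided into rounds, and all nodes start in round~$1$.
A node \emph{hears} a message in a round when it does not transmit and exactly one of its neighbors does.
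Nodes know $n$ and their own names, and have no initial knowledge of the edges.

\subsection{Tours and adversaries}

We use the terminology of~\cite{CCGJK}.
A \emph{link} $u\to v$ is an edge directed from its \emph{tail}~$u$ to its \emph{head}~$v$.
A \emph{tour} consists of a packet, its injection round, and a simple path.
It is handed to the first node of the path, its \emph{source}.
The packet has to cross the links of the path in order, and it crosses a link when the head hears it from the tail.

A node $w$ \emph{conflicts} with a tour if the head of some link of the tour is in $N[w]$.
The \emph{load} that a set of tours puts on $w$ is the number of these tours that $w$ conflicts with.
An adversary of type $(\rho,b,L)$ injects tours of at most $L$ links, so that the tours injected in any $t$ consecutive rounds put load at most $\rho t+b$ on every node.
We assume that $0<\rho\le1$, that $b$ is an integer, and that $1\le L<n$.

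\subsection{Algorithms and their latency}

Algorithms may be randomized, and local computation is unrestricted.
The \emph{latency} of an algorithm is the least $\Lambda$ with the following property: in every $n$-node network, and for every admissible sequence of injections fixed in advance, each tour is delivered within $\Lambda$ rounds of its injection with probability at least~$1/2$.
For deterministic algorithms this is the packet latency of~\cite{CCGJK}.

We need to restrict messages only for very simple traffic.
Consider executions in which every tour has one link and an empty payload, and no node is the source of two tours.
An algorithm has \emph{width} $B$, for an integer $B\ge1$, if its messages have at most $B$ bits during the first $n$ rounds of these executions.
The bits may encode anything.
An algorithm has width $\cO(\log n)$ if each message holds $\cO(\log n)$ control bits and tours of a single source, like the rumors of \textsc{Old-Go-First}.

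\subsection{Loads bound interference in one direction}

A \emph{request} is a packet waiting to cross a link.
Given a set of requests, let $\Head(w)$ and $\Tail(w)$ consist of those whose head, respectively tail, is in~$N[w]$.
A request $u\to v$ can disturb only requests in $\Head(u)$, and it can be disturbed only by requests in $\Tail(v)$.
Counting pairs of requests in two ways gives
\begin{equation}
\label{eq:count}
\sum_{u\to v}|\Tail(v)|=\sum_{u\to v}|\Head(u)|\ ,
\end{equation}
where both sums range over the requests.

Take one request from each tour of a set with loads at most~$d$.
Then $|\Head(w)|\le d$ for all~$w$, but $\Tail(w)$ may be large.
For example, take one-link tours $u_i\to v_i$, for $0\le i\le k$, and make $v_0$ adjacent to every~$u_i$.
All loads are at most~$2$, while $k$ tours disturb $u_0\to v_0$.

The analysis of \textsc{Old-Go-First} in~\cite{CCGJK} bounds the maximum degree of a conflict graph by the maximum load, and this example shows that the step needs a repair.
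A simple one is available when $\rho L<1/2$.
Each request disturbs at most $d-1$ others, so every nonempty subset contains a request that is in conflict with at most $2d-2$ others of the subset.
Greedy coloring therefore schedules the requests in $2d-1$ rounds.
Moving the old tours hop by hop in this way gives latency $\cO\bigl((n\log^4n+bL)/(1-2\rho L)\bigr)$, and a central scheduler does not need the term $n\log^4n$.
Our theorems do not depend on the results of~\cite{CCGJK}.

\section{A Lower Bound on Latency}

\begin{theorem}
\label{thm:lower}
There is a constant $C$ such that, if $b\ge20\log n$, then every randomized algorithm of width $B$ has latency
\[
\Omega\Bigl(bL+b\log^+\frac Mb+M\,2^{-C/\rho}\Bigr),
\qquad\text{where } M=\frac{n}{B\log n}\ ,
\]
against the adversary of type $(\rho,b,L)$.
This holds even if the nodes know the type, share their random bits, and can tell collision from silence when they listen.
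\end{theorem}

We construct a network with $h$ levels of traffic.
Loads are $\cO(d)$ regardless of~$h$, and yet routing takes $\Omega(hd)$ rounds.
The destinations are hidden among many decoys.
A destination is unlikely to influence any other node before a transmission of its own source affects what it observes.
Until then the source transmits blindly, and blind transmissions serve only a few levels at a time.

\subsection{The network}

Let $h\ge1$ and $d\ge2\ln n$ be integers such that
\begin{equation}
\label{eq:size}
n\ \ge\ 2^{2h+16}\,B\,d\,\ln n\ .
\end{equation}
For each \emph{level} $\ell=1,\dots,h$, put
\[
q_\ell=\frac{1}{(B+3)\,h\,2^{h-\ell}}
\qquad\text{and}\qquad
m_\ell=\frac{d}{q_\ell}\ .
\]
Let $m=\sum_\ell m_\ell$, so that $m\le 4Bhd\,2^h$.
Let $\varepsilon=1/40$ and $T=\lfloor\varepsilon hd\rfloor$.
We consider only the rounds $1,\dots,T$.
Note that $T<n$.

Fix a partition of the names into a \emph{hub}, sets $U_1,\dots,U_h$ of \emph{senders} with $|U_\ell|=m_\ell$, and sets $V_1,\dots,V_h$ of \emph{receivers} with $|V_\ell|\ge n/(2h)\ge m$.
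Such a partition exists by~\eqref{eq:size}.
Let $\cD_\ell$ be the distribution of a random subset of $U_1\cup\dots\cup U_\ell$ that contains each sender of $U_k$ independently with probability~$q_k$, for $k\le\ell$.
Make the following independent choices at every level~$\ell$:
\begin{enumerate}
\item a set $\Gamma_x$ with distribution $\cD_\ell$, for each $x\in V_\ell$;
\item a uniformly random one-to-one map $\phi:U_\ell\to V_\ell$.
\end{enumerate}
Join each receiver $x$ to the senders in~$\Gamma_x$, and join each sender $u$ to $\phi(u)$ and to the hub.
Sender $u$ is the source of one tour, whose only link is $u\to\phi(u)$.
Receivers outside the image of $\phi$ are \emph{decoys}.

Split each $U_\ell$, in a fixed way, into $d$ groups of size $1/q_\ell$.
The tours of the $j$th groups of all levels form \emph{batch}~$j$.
It is injected in round $1+(j-1)g$, for an integer $g\ge0$ to be chosen later.

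An outcome of the random choices is \emph{proper} if the graph is connected and, for every $a\ge1$, any $a$ consecutive batches put load at most $3a+4\log n+1$ on every node.

\begin{lemma}
\label{lem:proper}
The outcome is proper with probability at least $1-2/n$.
\end{lemma}

\begin{proof}
The graph is connected unless some $\Gamma_x$ is empty, which has probability at most $n(1-q_1)^{m_1}\le ne^{-d}\le1/n$.
The hub has load~$0$, and a receiver has load at most~$1$.

A sender $u\in U_k$ conflicts with its own tour and with the tours of those $u'\ne u$ for which $u\in\Gamma_{\phi(u')}$.
Given~$\phi$, the number $X$ of the latter in $a$ fixed batches is a sum of independent indicators, of mean at most $aq_k\sum_{\ell\ge k}1/q_\ell\le2a$.
Hence $\E\,2^X\le e^{2a}\le2^{3a}$, and $\Pr[X\ge3a+4\log n]\le n^{-4}$.
There are at most $n^3$ choices of a sender and an interval of batches.
\end{proof}

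\subsection{Executions and probes}

Until the proof of Theorem~\ref{thm:lower}, we fix the random bits of the algorithm.
A node's action is then a function of its name, its tour if it has received one, and its past observations.
We define this function on all histories, and replace any message of more than $B$ bits by the empty message.
This does not affect the first $T$ rounds when the network is connected and the injections are admissible.
Let $\cE$ be the execution on the random network.

A receiver is \emph{exposed} in a round if it transmits and one of its neighbors has at most three transmitting neighbors.

\begin{lemma}
\label{lem:exposed}
The expected number of receivers exposed in some round of $\cE$ is at most $\frac12hm\ln n$.
\end{lemma}

\begin{proof}
Consider one round.
For each exposed $x$, choose a neighbor $u_x$ as in the definition, and draw arcs from $x$ to the other exposed neighbors of~$u_x$.
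Out-degrees are at most two, so some set containing at least a fifth of the exposed receivers spans no arc.
For $x$ in this set, the edges $xu_x$ form an induced matching.
Let $\mu_k$ be the largest size of an induced matching between $U_k$ and the receivers.
It follows that at most $5T\sum_k\mu_k$ receivers are ever exposed.

An induced matching of size $r$ between $U_k$ and the receivers uses receivers of levels at least~$k$, and it requires $u\notin\Gamma_x$ for $r(r-1)$ pairs $(u,x)$.
So $\Pr[\mu_k\ge r]\le n^{2r}e^{-q_kr(r-1)}$, which is at most $n^{-r}$ for $r=\lceil3(\ln n)/q_k\rceil+1$.
Thus $\E\,\mu_k\le r\le4(\ln n)/q_k$.
The lemma follows from $\sum_k1/q_k=m/d$ and $5T\le hd/8$.
\end{proof}

The next definitions apply to any execution and any set $\Gamma$ of senders.
The \emph{view} $y(\Gamma)$ has one entry per round.
The entry is ``silence'' if no node of $\Gamma$ transmits, the message if exactly one does, and ``collision'' otherwise.
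A receiver is the source of no tour, so its actions are determined by its name and the view of its neighborhood.
Let $X_t(y)$ be the set of receivers that would transmit in round $t$ if that view were~$y$.
This set depends only on the algorithm and the first $t-1$ entries of~$y$.

Let $O^j_t$ be the set of senders that have at most $j$ transmitting neighbors in round~$t$.
\begin{itemize}
\item
For a receiver~$x$, the pair $(x,\Gamma)$ is \emph{$j$-audible} in round $t$ if $x\in X_t(y(\Gamma))$ and $\Gamma\cap O^j_t\ne\emptyset$.
\item
The set $\Gamma$ \emph{notices} a sender $u$ in round $t$ if $u$ transmits and at most one node of $\Gamma\setminus\{u\}$ transmits.
Here $u$ need not belong to~$\Gamma$.
\end{itemize}
If $\Gamma$ never notices $u$, then $y(\Gamma\cup\{u\})=y(\Gamma)$.

Let $\cE_x$ be the execution in which the receiver $x$ is removed, and all other nodes have the same inputs as in~$\cE$.
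It does not depend on~$\Gamma_x$.
We say that $\cE$ and $\cE_x$ \emph{agree through round~$t$} if every node other than $x$ acts identically in both during rounds $1,\dots,t$.
In that case all views coincide in these rounds, and for $s\le t$ we have
\begin{equation}
\label{eq:sandwich}
O^j_s(\cE)\subseteq O^j_s(\cE_x)\subseteq O^{j+1}_s(\cE)\ .
\end{equation}

\begin{lemma}
\label{lem:agree}
If $(x,N(x))$ is not $1$-audible in $\cE_x$ before round~$t$, then $\cE$ and $\cE_x$ agree through round~$t$.
\end{lemma}

\begin{proof}
Let $s<t$, and suppose that the nodes other than $x$ have made the same observations in both executions before round~$s$.
Then the executions agree through round~$s$.
If $x$ transmits in round $s$ of~$\cE$, then $x\in X_s(y(N(x)))$ in both executions.
By the assumption, every neighbor of $x$ then has at least two other transmitting neighbors.
So $x$ changes no observation in round~$s$, and the lemma follows by induction.
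\end{proof}

A \emph{probe of level $\ell$} is a set $\Gamma$ with distribution $\cD_\ell$, independent of the network.
It takes no part in the execution.
In the next two lemmas we replace the neighborhood of a receiver by a probe, at the cost of a factor of two.
For a fixed level~$\ell$, define
\[
A(\Gamma)=\{x\in V_\ell:\ (x,\Gamma)\text{ is $2$-audible in some round of }\cE\}\ .
\]

\begin{lemma}
\label{lem:decoy}
For a probe $\Gamma$ of level $\ell$, we have $\E|A(\Gamma)|\le2hm\ln n$.
\end{lemma}

\begin{proof}
Condition on~$\phi$, and let $x\in V_\ell$ be a decoy, so that $N(x)=\Gamma_x$.
Let $H(\Gamma)$ be the event that $(x,\Gamma)$ is $2$-audible in some round of~$\cE_x$.
Both $\Gamma$ and $\Gamma_x$ have distribution $\cD_\ell$ and are independent of~$\cE_x$, so $\Pr[H(\Gamma)]=\Pr[H(\Gamma_x)]$.

Suppose that $H(\Gamma_x)$ holds, and let $t$ be the first round that witnesses it.
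The executions agree through round~$t$ by Lemma~\ref{lem:agree}, so $x$ is exposed in $\cE$ by~\eqref{eq:sandwich}.
If $H(\Gamma_x)$ fails, then they agree through round~$T$, and $x\in A(\Gamma)$ implies $H(\Gamma)$, again by~\eqref{eq:sandwich}.
Therefore
\[
\Pr[x\in A(\Gamma)]\le\Pr[H(\Gamma_x)]+\Pr[H(\Gamma)]\le2\Pr[x\text{ is exposed in some round}]\ .
\]
Sum over the decoys, add $m_\ell$ for the other receivers of~$V_\ell$, and average over~$\phi$.
Lemma~\ref{lem:exposed} gives $\E|A(\Gamma)|\le hm\ln n+m_\ell$.
\end{proof}

\begin{lemma}
\label{lem:real}
Let $u\in U_\ell$, and let $\Gamma$ be a probe of level~$\ell$.
Then
\[
\Pr[\phi(u)\text{ hears $u$ in }\cE]\ \le\
2\Pr\bigl[\,\Gamma\text{ notices $u$ in $\cE$, or }\phi(u)\in A(\Gamma\cup\{u\})\,\bigr]\ .
\]
\end{lemma}

\begin{proof}
Condition on~$\phi$, put $x=\phi(u)$, and condition also on $\Gamma_{x'}$ for all $x'\ne x$.
This fixes~$\cE_x$.
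Let $\tau(\Gamma)$ be the first round of $\cE_x$ in which $\Gamma$ notices $u$ or $(x,\Gamma\cup\{u\})$ is $1$-audible.
Put $\tau(\Gamma)=\infty$ if there is no such round up to~$T$.
Since $N(x)=\Gamma_x\cup\{u\}$, Lemma~\ref{lem:agree} shows that the executions agree through round $\min\{\tau(\Gamma_x),T\}$.

If $\tau(\Gamma_x)=\infty$, then whenever $u$ transmits in~$\cE$, two other neighbors of $x$ transmit as well.
So $x$ hears $u$ only if $\tau(\Gamma_x)\le T$.

If $\tau(\Gamma)\le\min\{\tau(\Gamma_x),T\}$, then the executions agree through round $\tau(\Gamma)$, and the event on the right side of the lemma holds by~\eqref{eq:sandwich}.
The variables $\tau(\Gamma)$ and $\tau(\Gamma_x)$ are independent and identically distributed, so by symmetry
\[
\Pr[\tau(\Gamma_x)\le T]\le\Pr[\min\{\tau(\Gamma),\tau(\Gamma_x)\}\le T]\le2\Pr[\tau(\Gamma)\le\min\{\tau(\Gamma_x),T\}]\ .\qedhere
\]
\end{proof}

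\subsection{Few tours are delivered}

From now on all notions refer to~$\cE$.
Let $\Gamma$ be a probe of level~$\ell$, and let $W$ be the set of senders of $U_\ell$ that $\Gamma$ never notices.
The two alternatives in Lemma~\ref{lem:real} correspond to the quantities
\[
\alpha_\ell=\frac{\E\,|U_\ell\setminus W|}{m_\ell}
\qquad\text{and}\qquad
\beta_\ell=\frac{\E\,|\{u\in W:\ \phi(u)\in A(\Gamma\cup\{u\})\}|}{m_\ell}\ .
\]

\begin{lemma}
\label{lem:alpha}
$\sum_{\ell=1}^h\alpha_\ell\le2\varepsilon h$.
\end{lemma}

\begin{proof}
Fix $\cE$ and a round.
List the senders that transmit in this round in order of nondecreasing level, and let $\Gamma^*$ have distribution~$\cD_h$.
For a listed $u\in U_\ell$, let $p_u$ be the probability that a probe of level $\ell$ notices $u$ in this round.
The predecessors of $u$ on the list have levels at most~$\ell$, so $p_u$ is at most the probability that $\Gamma^*$ contains at most one of them.
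Hence $q_\ell p_u$ is at most the probability that $u$ is the first or the second listed member of~$\Gamma^*$.
These last probabilities add up to at most~$2$.
Since $1/m_\ell=q_\ell/d$, the round contributes at most $2/d$ to $\sum_\ell\alpha_\ell$.
There are $T\le\varepsilon hd$ rounds.
\end{proof}

\begin{lemma}
\label{lem:beta}
$\beta_\ell\le3\varepsilon$ for every level~$\ell$.
\end{lemma}

\begin{proof}
Write $O_t$ for $O^2_t$.
Call round $t$ \emph{marked} if $\Gamma\cap O_t\ne\emptyset$ or $|W\cap O_t|\ge1/(hq_\ell)$.
Define
\[
Z=V_\ell\cap\bigcup_{t\text{ marked}}X_t(y(\Gamma))\ .
\]
Suppose that $u\in W$ and that $(\phi(u),\Gamma\cup\{u\})$ is $2$-audible in round~$t$.
Then $\phi(u)\in X_t(y(\Gamma))$, because adding $u$ does not change the view.
If $t$ is marked, then $\phi(u)\in Z$.
Otherwise $u\in W\cap O_t$, and the unmarked rounds together account for at most $T/(hq_\ell)\le\varepsilon m_\ell$ such senders.
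Thus
\begin{equation}
\label{eq:beta}
\beta_\ell\le\varepsilon+\E\,|\phi(U_\ell)\cap Z|\,/\,m_\ell\ .
\end{equation}

First we show that $Z$ is small.
Fix $\cE$ and $x\in V_\ell$.
Call a pair $(\Gamma,u)$ \emph{critical} if
\[
u\in U_\ell\setminus\Gamma,\qquad y(\Gamma\cup\{u\})=y(\Gamma),\qquad x\notin A(\Gamma),\qquad x\in A(\Gamma\cup\{u\})\ .
\]
If $x\in Z\setminus A(\Gamma)$, then $x\in X_t(y(\Gamma))$ for a marked round $t$ with $\Gamma\cap O_t=\emptyset$.
Every $u\in W\cap O_t$ then makes a critical pair with~$\Gamma$, and there are at least $1/(hq_\ell)$ such senders.

A critical pair is determined by the set $\Gamma'=\Gamma\cup\{u\}$.
Indeed, let $t$ be the first round in which $(x,\Gamma')$ is $2$-audible.
The set $\Gamma$ has the same view and $(x,\Gamma)$ is not $2$-audible, so $\Gamma'\cap O_t=\{u\}$.
Moreover, under $\cD_\ell$ the probability of $\Gamma$ is at most $1/q_\ell$ times that of~$\Gamma'$.
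Summing the probability of $\Gamma$ over all critical pairs, we obtain
\[
\frac{1}{hq_\ell}\Pr[x\in Z\setminus A(\Gamma)]\ \le\ \frac1{q_\ell}\Pr[x\in A(\Gamma)]\ .
\]
Now sum over~$x$ and average over~$\cE$.
By Lemma~\ref{lem:decoy}, we get $\E|Z|\le(h+1)\,\E|A(\Gamma)|\le4h^2m\ln n$.
Using \eqref{eq:size} and the inequality $h^4\le21\cdot2^h$, we conclude that
\begin{equation}
\label{eq:small}
\frac{2\,\E|Z|}{|V_\ell|}\le\frac{16h^3m\ln n}{n}\le\frac{64\,h^4}{2^{h+16}}\le\frac{21}{1024}<\varepsilon\ .
\end{equation}

Next we show that $Z$ cannot contain many more destinations than its size suggests.
The set $Z$ is determined by a view and a set of marked rounds.
An entry of a view has at most $2^{B+2}$ values.
So $Z$ belongs to a family $\cZ$ of at most $2^{(B+3)T}$ subsets of~$V_\ell$, and this family depends on neither the network nor the probe.

For a fixed $Y\in\cZ$, put $\zeta=|Y|/|V_\ell|$ and $K_Y=|\phi(U_\ell)\cap Y|-2\zeta m_\ell$.
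We have
\[
\E\,2^{|\phi(U_\ell)\cap Y|}=\sum_{S\subseteq U_\ell}\Pr[\phi(S)\subseteq Y]\le(1+\zeta)^{m_\ell}\le2^{2\zeta m_\ell}\ ,
\]
which means that $\E\,2^{K_Y}\le1$.
By Jensen's inequality,
\[
\E\max_{Y\in\cZ}K_Y\le\log\sum_{Y\in\cZ}\E\,2^{K_Y}\le(B+3)T\le\varepsilon m_\ell\ .
\]
Together with~\eqref{eq:small}, this gives $\E|\phi(U_\ell)\cap Z|\le2\varepsilon m_\ell$.
The lemma follows from~\eqref{eq:beta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose a level uniformly, and then a uniformly random sender of that level.
By Lemmas~\ref{lem:real}, \ref{lem:alpha} and~\ref{lem:beta}, its tour is delivered by round $T$ with probability at most
\[
\frac2h\sum_{\ell=1}^h(\alpha_\ell+\beta_\ell)\le10\varepsilon=\frac14\ .
\]
This holds for every setting of the algorithm's random bits, so it holds when they are random.
By Lemma~\ref{lem:proper}, the probability stays below $1/2$ after conditioning on a proper outcome.
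Hence, for any $h$, $d$ and $g$ allowed by the construction, there are a fixed proper outcome and a fixed tour that is delivered by round $T$ with probability less than~$1/2$.
We now obtain the three terms of the bound separately.

For the first term we use a clique, as in~\cite{CCGJK}.
Inject $b$ tours of $L$ links in round~$1$.
At most one link is crossed per round, so fewer than half of the tours are delivered in fewer than $bL/2$ rounds.
The latency is therefore $\Omega(bL)$.

For the second term, take $g=0$ and $d=\lfloor b/6\rfloor\ge2\ln n$.
Let $h$ be the largest integer satisfying~\eqref{eq:size}, so that $h\ge\frac12\log(M/b)-\cO(1)$.
If $h<40$, then the term is $\cO(b)$ and is covered by the first one.
Otherwise, the loads in a proper outcome are at most $3d+4\log n+1\le b$, so the injections are admissible.
All tours arrive in round~$1$, and the latency is at least $T=\Omega(b\log(M/b))$.

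For the third term, take $g=\lceil3/\rho\rceil$ and $h=40(g+1)\le200/\rho$.
Let $d$ be the largest integer satisfying~\eqref{eq:size}, so that $d\ge\lfloor M2^{-C/\rho}\rfloor$ for $C=416$.
If $d<2\ln n$, then the term is again $\cO(b)$.
Otherwise, consider a proper outcome.
An interval of $t$ rounds contains at most $1+t/g$ batches, which put load at most $\rho t+4\log n+4\le\rho t+b$ on every node.
So the injections are admissible.
All tours arrive by round $gd$, while $T=(g+1)d$.
The latency is therefore at least~$d$.
\end{proof}

\section{Routing by Sampling and Polling}

We now describe an algorithm called \textsc{Sample-And-Poll}.
Like \textsc{Old-Go-First}, it works in windows, and in each window it routes the tours injected in the previous one.
We begin with the procedure for one set of tours with loads at most~$d$.

Let $d$ be a power of two, and let $\lambda$ be the least power of two that is at least $100\ln(nd)$.
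We assume that $d\ge C_1\log^2n$, for a constant $C_1$ large enough to ensure $d\ge\lambda^2$.
There are at most $nd$ tours, since a source conflicts with its own tours.

\subsection{Steps, blocks and cascades}

A \emph{step with parameter $a$} takes two rounds.
Each pending request is \emph{selected} independently with probability $1/(4a)$.
In the first round, a node with exactly one selected request transmits it.
A request heard by its head is \emph{served}, and the head acknowledges it in the second round.

Acknowledgments are always heard, as observed by Bar-Yehuda et al.~\cite{BII}.
Indeed, suppose that $u\to v$ is served.
Any other neighbor of $u$ heard either nothing or a request addressed to~$v$, so it is silent in the second round, and so is~$u$.

Call a step \emph{efficient} for a set $Q$ of requests if, given the past, the expected number of requests of $Q$ served in it is at least half of the expected number selected.
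A selected request $u\to v$ is served unless another request of $\Tail(v)$ is selected, which has probability at most $|\Tail(v)|/(4a)$.
This gives two sufficient conditions, in which $\Head$ and $\Tail$ refer to the pending requests that take part in the step.
\begin{itemize}
\item[(H)] If $|\Head(w)|\le a$ for all~$w$, then the step is efficient for the set of all these requests, by~\eqref{eq:count}.
\item[(T)] If $|\Tail(w)|\le a$ for all~$w$, then the step is efficient for every subset of them.
\end{itemize}

Let $a$ be a power of two and $C_0=144\cdot32$.
A \emph{block} with parameter $a$ consists of $C_0(a+\lambda)$ steps with this parameter.
A \emph{cascade from $a$} consists of blocks with parameters $a,a/2,\dots,1$.
It has at most $3C_0a$ steps when $\lambda^2\le a\le8d$.
Raising the transmission probability as contention falls is a known technique, see~\cite{FKV,Kes}.

\begin{lemma}
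\label{lem:halve}
Let $Q$ be a set of at most $r$ requests, where $r\ge a$.
If all steps of a block with parameter $a$ are efficient for~$Q$, then at most $r/2$ requests of $Q$ remain pending after the block, except with probability at most~$e^{-\lambda}$.
\end{lemma}

\begin{proof}
Consider a step that starts with more than $r/2$ requests of $Q$ pending.
The expected number of selected ones is $\mu>r/(8a)\ge1/8$.
The number $X$ of served ones satisfies $\E X\ge\mu/2$ and $\E X^2\le\mu+\mu^2\le9\mu^2$.
By the Paley--Zygmund inequality, $X\ge\mu/4>r/(32a)$ with probability at least $1/144$.
It suffices that this happens $16a$ times.
The probability of failure is thus at most the probability that a binomial variable of mean $32(a+\lambda)$ is less than~$16a$.
This is at most $e^{-\lambda}$ by the Chernoff bound.
\end{proof}

\subsection{Routing one set of tours}

By condition (H), a block with parameter $d$ halves the total number of pending first hops.
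There may be $nd$ of them, so reducing their number to $d$ in this way could take $\log n$ blocks.
To avoid this, we first use a small sample to alert the nodes that are heads of many requests.
These nodes then invite their packets, in the manner of receiver-initiated access protocols~\cite{TGF}.
Phases 1 to~3 concern the first links of the tours.

\medskip\noindent
\emph{Phase 1}: sampling.
\begin{enumerate}
\item Each request joins the sample independently with probability $1/\lambda$.
\item The sampled requests perform $16d$ steps with parameter $2d/\lambda$.
\item Let $s_v$ be the number of served requests with head~$v$.
Node $v$ becomes \emph{busy} if $s_v\ge\lambda$.
It then sets $a_v$ to the least power of two that is at least $2\lambda s_v$.
\end{enumerate}

\noindent
\emph{Phase 2}: polling, in $192C_0d$ slots of three rounds.
Each busy node $v$ conducts its own cascade from~$a_v$, which advances by one step whenever $v$ polls.
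\begin{enumerate}
\item In the first round of a slot, a busy node $v$ with an unfinished cascade \emph{polls} with probability $\min\{1,a_v/(32d)\}$.
It does so by transmitting its name and its current parameter.
\item In the other two rounds, a node that heard a poll of $v$ performs a step with the announced parameter, using only its requests with head~$v$.
\end{enumerate}

\noindent
\emph{Phase 3}: the remaining requests perform $\lceil\log^+(2n\lambda^2/d)\rceil$ blocks with parameter~$d$, and then a cascade from~$d$.

\medskip\noindent
\emph{Phase 4}: for $i=2,\dots,L$, the requests to cross the $i$th links of the tours perform a cascade from~$d$.

\begin{lemma}
\label{lem:static}
The four phases take a fixed number $R\le C_2\,d\,\bigl(L+\log^+(n\log^2n/d)\bigr)$ of rounds, for a constant~$C_2$.
They deliver all the tours with probability at least $1-(nd)^{-5}$.
\end{lemma}

\begin{proof}
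The phases take $\cO\bigl(d(L+\log^+(n\lambda^2/d))\bigr)$ rounds.
This is the claimed bound, since $\lambda=\cO(\log n)$ for $d\le n^2$, and $n\lambda^2/d=\cO(1)$ for $d>n^2$.

Below we exclude fewer than $(nd)^3$ bad events.
Each has probability at most $nd\,e^{-\lambda/4}\le(nd)^{-24}$ of being the first to occur, which gives the claimed probability of success.

\emph{Phase 1.}
Let $r_v$ be the initial number of requests with head~$v$.
By Chernoff bounds, we may assume that each set $\Head(w)$ contains at most $2d/\lambda$ sampled requests, and that each $v$ with $r_v\ge2\lambda^2$ is the head of at least $r_v/(2\lambda)$ of them.
By~(H), each step multiplies the expected number of pending sampled requests by at most $1-\lambda/(16d)$.
So the whole sample is served, except with probability $nd\,e^{-\lambda}$.
Then $r_v\le a_v$ if $v$ is busy, and $r_v<2\lambda^2$ if it is not.
Moreover, since $a_v\le4\lambda s_v$, every node $w$ satisfies
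\begin{equation}
\label{eq:polls}
\sum_{\text{busy }v\in N[w]}a_v\le8d\ .
\end{equation}

\emph{Phase 2.}
Consider a busy node~$v$, and toss its polling coins for all slots in advance.
The expected number of successes is $6C_0a_v$.
By the Chernoff bound we may assume that there are at least $3C_0a_v$, so that $v$ finishes its cascade.

Suppose that $v$ polls with parameter $a$ while at most $a$ requests with head $v$ are pending.
No neighbor of $v$ can hear a different poll, and $v$ itself hears none.
So in the next round the nodes of $N[v]$ transmit only requests with head~$v$.
For the analysis, toss selection coins for all these requests, including those whose tails missed the poll.
A selected request $u\to v$ is served unless another node of $N[u]$ polls or another request with head $v$ is selected.
Each of the two events has probability at most $1/4$, the first one by~\eqref{eq:polls}.
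The step is therefore efficient for the requests with head~$v$.
By Lemma~\ref{lem:halve} and induction, the block with parameter $a$ leaves at most $a/2$ of them, and the last block leaves none.

\emph{Phase 3.}
At most $2n\lambda^2$ requests remain.
By (H) and Lemma~\ref{lem:halve}, each of the initial blocks halves this bound, until it is at most~$d$.
In the cascade, the block with parameter $a$ starts with at most $a$ requests in the whole network.
So (H) applies again, and the block leaves at most $a/2$ requests.
Thus all first links are crossed.

\emph{Phase 4.}
For $i\ge2$, the tail of the $i$th link of a tour is the head of the preceding link.
If this tail is in $N[w]$, then $w$ conflicts with the tour.
Hence $|\Tail(w)|\le d$ for all $w$ when a cascade starts.
Apply (T) and Lemma~\ref{lem:halve} to each set $\Tail(w)$.
The block with parameter $a$ reduces the bound on their sizes from $a$ to $a/2$, so the cascade serves all its requests.
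\end{proof}

\subsection{Dynamic routing}

\textsc{Sample-And-Poll} uses windows of $2R$ rounds.
The odd rounds of a window run the four phases on the tours injected in the previous window.
Those that remain undelivered become \emph{failed}, and we handle them separately, as in~\cite{Kes}.
The even rounds are assigned to the nodes cyclically.
In its own round, a node forwards its oldest failed tour, if it has one.

\begin{theorem}
\label{thm:upper}
There is a constant $c>0$ such that the following holds if $\rho L\le c$, $b\ge\log^2n$, and the nodes know the type $(\rho,b,L)$.
For a suitable~$d$, algorithm \textsc{Sample-And-Poll} delivers each tour within
\[
\cO\Bigl(bL+b\log^+\frac{M'}{b}+M'\,2^{-c/\rho}\Bigr)
\text{ rounds, where } M'=n\log^2n\ ,
\]
with probability at least $1-n^{-5}$.
The expected number of queued tours is bounded uniformly in time.
A message holds at most one tour and $\cO(\log(nb))$ control bits.
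\end{theorem}

\begin{proof}
Let $c=1/(16C_2)$, and let $d$ be the least power of two such that
\[
d\ge\max\bigl\{2b,\ C_1\log^2n,\ M'\,2^{-2c/\rho}\bigr\}\ .
\]
Then $L+\log^+(M'/d)\le3c/\rho$, so $R\le d/(4\rho)$.
The tours injected in a window put load at most $2\rho R+b\le d$ on every node.
By Lemma~\ref{lem:static}, with probability at least $1-(nd)^{-5}$ they are all delivered in the next window, and so within $4R$ rounds of their injection.

If one of the first two terms attains the maximum, then $d=\Theta(b)$ and $R=\cO(bL+b\log^+(M'/b))$.
Otherwise $R=\cO(\rho^{-1}M'2^{-2c/\rho})=\cO(M'2^{-c/\rho})$.
Control bits carry only names and parameters of steps, so $\cO(\log(nb))$ of them suffice.

It remains to bound the number of failed tours, since at most $2nd$ others are queued at any time.
Group the windows into periods of $n$ windows each.
Let $\Phi_j$ be the total number of links that failed tours still have to cross after period~$j$.
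Every node owns an even round in each period, and transmissions in even rounds do not collide.
So $\Phi_{j+1}\le\max\{\Phi_j-1,0\}+I_j$, where $I_j$ accounts for new failures.
Put $K=n^3d$.
Then $I_j\le K$, and given the past, $I_j>0$ with probability at most $n(nd)^{-5}\le1/(4K)$.
The conditional expectation of $e^{I_j/K}$ is thus at most $e^{1/(2K)}$, and
\[
\E\,e^{\Phi_{j+1}/K}\le e^{-1/(2K)}\,\E\,e^{\Phi_j/K}+e^{1/(2K)}\ .
\]
Hence $\E\,\Phi_j$ is bounded independently of~$j$.
Within a period, the number of failed tours grows by at most~$K$.
\end{proof}

\section{Conclusion}

We showed that, with short messages and initially unknown neighbors, a nearly linear term in the worst-case latency is unavoidable at every constant injection rate and logarithmic burstiness.
For $\rho L\le c$ and polylogarithmic width, this term is $n\,2^{-\Theta(1/\rho)}$ up to polylogarithmic factors.
The cost comes entirely from first hops, whose heads do not know that a packet is waiting for them.

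The proofs also give a tight bound for static routing.
Suppose that all tours are present in round~$1$, that $L$ and a bound $b$ on their loads are known, and that $\log^2n\le b\le n/\log^3n$.
By Lemma~\ref{lem:static} and the first two cases in the proof of Theorem~\ref{thm:lower}, the optimal time for randomized algorithms of width $\cO(\log n)$ is $\Theta\bigl(b(L+\log(n/b))\bigr)$.
A central scheduler needs only $\cO(bL)$ rounds.

We leave open whether a polynomial lower bound holds for messages of unbounded size, or for nodes that know their neighbors.
We have not tried to optimize the constants $c$ and~$C$, and they are far apart.

\begin{thebibliography}{10}

\bibitem{ABLP}
N.~Alon, A.~Bar-Noy, N.~Linial, and D.~Peleg.
A lower bound for radio broadcast.
\emph{Journal of Computer and System Sciences}, 43:290--298, 1991.

\bibitem{BII}
R.~Bar-Yehuda, A.~Israeli, and A.~Itai.
Multiple communication in multihop radio networks.
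\emph{SIAM Journal on Computing}, 22(4):875--887, 1993.

\bibitem{CCGJK}
B.~S. Chlebus, V.~Cholvi, P.~Garncarek, T.~Jurdzi\'nski, and D.~R. Kowalski.
Routing in wireless networks with interferences.
\emph{IEEE Communications Letters}, 21(9):2105--2108, 2017. arXiv:1808.02144.

\bibitem{CGJK}
V.~Cholvi, P.~Garncarek, T.~Jurdzi\'nski, and D.~R. Kowalski.
Optimal packet-oblivious stable routing in multi-hop wireless networks.
arXiv:1909.12379.

\bibitem{FKV}
A.~Fangh\"anel, T.~Kesselheim, and B.~V\"ocking.
Improved algorithms for latency minimization in wireless networks.
In \emph{Proceedings of ICALP}, 2009.

\bibitem{GHLN}
M.~Ghaffari, B.~Haeupler, N.~Lynch, and C.~Newport.
Bounds on contention management in radio networks.
In \emph{Proceedings of DISC}, 2012. arXiv:1206.0154.

\bibitem{HM}
M.~M. Halld\'orsson and P.~Mitra.
Nearly optimal bounds for distributed wireless scheduling in the SINR model.
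In \emph{Proceedings of ICALP}, 2011. arXiv:1104.5200.

\bibitem{Kes}
T.~Kesselheim.
Dynamic packet scheduling in wireless networks.
In \emph{Proceedings of PODC}, 2012. arXiv:1203.1226.

\bibitem{KV}
T.~Kesselheim and B.~V\"ocking.
Distributed contention resolution in wireless networks.
In \emph{Proceedings of DISC}, 2010.

\bibitem{TGF}
F.~Talucci, M.~Gerla, and L.~Fratta.
MACA-BI (MACA by invitation): a receiver oriented access protocol for wireless multihop networks.
In \emph{Proceedings of PIMRC}, 1997.

\end{thebibliography}

\end{document}
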